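\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\epsilon}
\newcommand{\fb}{\mathfrak{b}}

\begin{document}

\title{Asynchronous consensus on a clear majority at linear communication cost:
a short proof with less memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each of $n$ nodes holds a bit, and a fraction at least $1/2+\eps$ of them hold the same bit, where $\eps>0$ is fixed. The nodes are copies of a finite automaton, which may depend on $n$. Each has a Poisson clock and may pay one unit, at any ring, to contact a uniformly random node. Fanti, Holden, Peres, and Ranade proved that $O((\log\log n)^3)$ states are enough for all nodes to halt with the majority bit after $O(n)$ communications, with high probability. We give a short, self-contained proof of this theorem, using a protocol with only $O((\log\log n)^2)$ states. A small fixed set of nodes exchange opinions by leaving marks on the others. A sampling estimate shows that the majority bit survives these exchanges, and a supermartingale shows that the minority bit dies out.
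\end{abstract}

\section{Introduction}

A device that runs on a battery saves energy by staying silent. When many such devices must agree on a value, it is natural to count the connections they open, and the best one can hope for is a constant number per device. Fanti, Holden, Peres, and Ranade \cite{FHPR20} showed that majority consensus can be reached at this cost with very little memory. Their main theorem, the upper bound for the asynchronous model, has a long proof that follows a changing population of active nodes with great precision. We replace their protocol by one for which rough estimates are enough.

\vspace{0.05in}
\noindent\textbf{Model}
There are $n$ anonymous nodes with $s$ states each. Every node starts with a bit, and a fraction $p>1/2$ of the nodes start with the majority bit $\fb$. At the rings of its Poisson clock, a node may contact a uniformly random other node at unit cost. \emph{Terminal consensus} means that every node has halted with the answer $\fb$. An event holds \emph{with high probability} (w.h.p.) if its probability tends to $1$ as $n\to\infty$. Section~\ref{sec:model} has the details.

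\subsection{Main result}

\begin{theorem}[Upper bound, asynchronous model]\label{thm:main}
There are an absolute constant $C$ and, for each large $n$, an asynchronous protocol with at most $C(\log\log n)^2$ states per node, such that the following holds for every fixed $\eps>0$. If $p\ge 1/2+\eps$, then w.h.p.\ the protocol reaches terminal consensus with at most $31n$ communications.
\end{theorem}

This contains \cite[Theorem~1]{FHPR20}, which gives terminal consensus with $O_\eps((\log\log n)^3)$ states and $O_\eps(n)$ communications for $p\in[1/2+\eps,1-\eps]$. Our protocol also does not need to know $\eps$, and it allows $p$ to be close to $1$. We do not revisit the lower bounds of \cite{FHPR20} or their synchronous variant of the model.

\subsection{Related work}

Table~\ref{tab:related} lists the known bounds. The three-state protocols of \cite{AAE08,PVV09} communicate at every ring and cost $O(n\log n)$. Besides the upper bound, \cite{FHPR20} proves that linear cost is impossible with fewer than $\log\log n-O_\eps(1)$ states. Br\^anzei and Peres \cite{BP21} later matched the lower bound in that range with a protocol of cost $O(n\log n/s)$, a bound that is not linear for any $s$ covered by their theorem. We know of no other proof of \cite[Theorem~1]{FHPR20}, and of no earlier improvement of its memory bound.

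\begin{table}[h]
\centering\small
\begin{tabular}{|c|c|c|c|}
\hline
Bound & States $s$ & Communications & Reference\\ \hline
Upper & $3$ & $O(n\log n)$ & \cite{AAE08,PVV09}\\
Upper & $O((\log n)^\theta)$, $\theta<1/2$ & $O(n\log n/s)$ & \cite{BP21}\\
Upper (terminal) & $O((\log\log n)^3)$ & $O(n)$ & \cite{FHPR20}\\
Upper (terminal) & $O((\log\log n)^2)$ & $O(n)$ & Theorem~\ref{thm:main}\\ \hline
Lower & $s<\log\log n-O(1)$ & $\Omega(n\log n/s)$ & \cite{FHPR20}\\ \hline
\end{tabular}
\caption{Asynchronous majority consensus for fixed $\eps$ and $p\in[1/2+\eps,1-\eps]$.}
\label{tab:related}
\end{table}

\noindent\textbf{Outline}
Section~\ref{sec:model} fixes the model. Section~\ref{sec:outline} explains the idea, and Section~\ref{sec:compare} says what is borrowed and what is different. The whole proof is in Section~\ref{sec:proof}. It uses only the inequalities of Markov, Chebyshev, Kolmogorov, Hoeffding, and Jensen.

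\section{The model}\label{sec:model}

We work in the asynchronous model of \cite{FHPR20}. A protocol for $n$ nodes consists of a set $\cS$ of $s$ states, a subset $\cS'\subset\cS$ of initiating states, and deterministic maps $\Lambda:\cS'\times\cS\to\cS^2$ and $\Lambda':\cS\setminus\cS'\to\cS$. Each state carries a \emph{belief bit}. The starting state of node $i\in[n]$ depends only on its initial bit.

The nodes have independent Poisson clocks of rate $1$. Let $\tau(i,r)$ be the time of the $r$th ring of node $i$. To this ring we attach a \emph{partner} $\pi(i,r)$, uniform on $[n]\setminus\{i\}$. Partners are independent of each other and of the clocks. If the state of $i$ just before the ring lies in $\cS'$, then $\Lambda$ is applied to the states of $i$ and its partner, and one communication is charged. Otherwise $\Lambda'$ is applied to the state of $i$ for free, and the partner is not used.

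A state is \emph{terminal} if it is not in $\cS'$ and neither a ring nor a contact changes it. \emph{Terminal consensus} holds once every node is in a terminal state with belief bit $\fb$. Logarithms are in base $2$, and $n$ is always assumed to be large.

\section{Proof outline}\label{sec:outline}

The protocol has $M\approx\log\log n$ rounds, each lasting $O(M)$ rings. About one node in $T=\Theta(M^2)$ becomes an \emph{expert}. Experts are rare enough to communicate at every ring of every round for a total cost of $O(n)$.

An expert seldom meets another expert within a round. So in each round it \emph{writes} the bits it supports on $B=\Theta(M)$ random nodes, and then \emph{reads} $B$ random nodes. In the next round it supports the bits that it has read at least twice. If a fraction $x$ of the experts support a bit, then about $xBn/T$ nodes are marked with it, and an expert reads about $\lambda x$ such marks, where $\lambda=B^2/T$ is a large constant. Heuristically, a round acts as the map
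\begin{equation}\label{eq:map}
x\longmapsto \P[\operatorname{Pois}(\lambda x)\ge 2].
\end{equation}
This map keeps large values of $x$ large, and it sends small values to $O(x^2)$. An opening poll puts the majority bit in the first regime and the minority bit in the second. After $M$ squarings, no expert supports the minority bit. The experts then push the surviving bit to a constant fraction of the nodes, and every other node pulls it in $O(1)$ expected attempts.

The nodes keep time by counting their own rings. Over $O(T)$ rings a clock typically drifts by $O(\sqrt T)$, which is a small fraction of $B$. So most nodes stay in step without any effort.

\section{Comparison of algorithms and proof techniques}\label{sec:compare}

\paragraph{Role assignment and push-pull}
We keep the four phases of \cite{FHPR20}: expert selection, estimation, pushing, and pulling. Polling by experts and squaring the error $\log\log n$ times also come from there. Pushing first and pulling later goes back to rumor spreading \cite{KSSV00}. We select experts by a race between two clocks, a variant of the idea of drawing random bits from the scheduler \cite{AAE17}.

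\paragraph{Estimation}
The main simplification is here. In \cite{FHPR20}, each level recruits new experts among the nodes hit by three old ones, and then multiplies them by rumor spreading. The relative error in the number of experts triples at each level. It must therefore be bounded sharply from both sides, while collisions, early experts, late experts, and expired candidates are all accounted for. This is the main reason that \cite[Section~8]{FHPR20} needs more than a dozen lemmas. Our experts never change, and \eqref{eq:map} has an attracting fixed point near $1$, so a constant fraction of them may fail in every round without harm.

The closest precedent is \cite{BP21}, where permanent leaders push bits to followers and pull bits from them. That protocol has no rounds and is analyzed through differential equations. Passing information through the overlap of a random write set and a random read set is the principle of probabilistic quorum systems \cite{MRWW01}. Densities that square from one level to the next are also used to elect a junta in \cite{GS18}.

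\paragraph{Timekeeping}
Local counters are used in \cite{FHPR20}, and idle periods that absorb clock drift appear in \cite{EFK17}. In our protocol the counter determines the round, so no level number is stored. This saves the factor $\log\log n$ in memory. Marks pass only between nodes in the same round. Once the clocks are fixed, the rounds can therefore be analyzed one after another, although they overlap in time.

\section{Asynchronous upper bound for $s=C(\log\log n)^2$}\label{sec:proof}

\subsection{The protocol}

Let $M$ be the least power of two with $M\ge\log\log n$, and set
\[
B=2^{10}M,\qquad T=BM,\qquad \mu=n/T.
\]
Every node stores its initial bit, which never changes, and a \emph{counter} of its own rings, which stops at $16T$. It also stores whether it is an expert, and two subsets of $\{0,1\}$, its \emph{marks} and its \emph{support}. Both start empty. Finally, it has room for a \emph{decision} in $\{0,1\}$, which starts blank and never changes once it is set. The belief bit is the decision if there is one, and the initial bit otherwise.

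For $k=0,\dots,M$, \emph{round $k$} of a node consists of its rings $5Bk+1,\dots,5B(k+1)$. A node \emph{is in round $k$} when its next ring belongs to that round, which can be seen from its counter. Each round is cut into five blocks of $B$ rings. The second block consists of the \emph{write rings} and the fourth of the \emph{read rings}. The $T$ rings after round $M$ are the \emph{push rings}, and the last of them has number $6T+5B\le 7T$. Rings with number greater than $16T$ are \emph{pull rings}. A node initiates a communication only when one of the following rules requires it.

\paragraph{Expert selection phase}
At its first ring, a node contacts its partner. It becomes an expert, for good, if the partner's counter is at least $\log T$.

\paragraph{Estimation phase}
In round $0$, an expert asks for the initial bit of its partner at each read ring. At the last ring of the round, it sets its support to $\{b\}$ if more than $B/2$ of the answers were $b$. A tie leaves the support empty. In each round $k=1,\dots,M$ the rules are as follows.
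\begin{enumerate}
\item At each write ring, an expert contacts its partner. If the partner is in round $k$, the partner adds the expert's support to its own marks.
\item At each read ring, an expert contacts its partner. If the partner is in round $k$, the expert \emph{sees} the partner's marks.
\item At its last ring of the round, every node erases its marks. An expert also replaces its support by the set of bits that it saw at two or more read rings of this round.
\end{enumerate}

\paragraph{Pushing phase}
At each push ring, an expert whose support is a singleton $\{b\}$ contacts its partner. If the partner is undecided, the partner decides $b$.

\paragraph{Pulling phase}
At each pull ring, an undecided node contacts its partner and copies the partner's decision, if there is one.

\medskip
Deciding has no effect on a node's counter or on its part in the first two phases. A decided node with counter $16T$ is in a terminal state.

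\subsection{Analysis}

\begin{lemma}[Memory]\label{lem:memory}
The protocol needs $O((\log\log n)^2)$ states.
\end{lemma}
\begin{proof}
In round $0$, the counter takes $5B$ values and an expert's tally of ones takes $B+1$ values. Afterwards the counter takes at most $16T$ values, and an expert needs only two tallies, each capped at $2$. All other data take a bounded number of values. The total is $O(B^2+T)=O(M^2)$.
\end{proof}

Call node $i$ \emph{punctual} if $|\tau(i,r)-r|<B/2$ for all $1\le r\le 7T$.

\begin{lemma}[Clocks and experts]\label{lem:clocks}
W.h.p.\ there are at most $2\mu$ experts, at least $0.8n$ punctual nodes, and at least $0.8\mu$ punctual experts, and at most $n$ pull rings occur by time $8T$.
\end{lemma}
\begin{proof}
Node $i$ is an expert exactly when the clock of $\pi(i,1)$ rings at least $\log T$ times before the clock of $i$ rings once. This has probability $2^{-\log T}=1/T$.

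The gaps between rings are independent, with mean and variance $1$. By Kolmogorov's inequality, the event
\[
\max_{1\le r\le 7T}|\tau(i,r)-\tau(i,1)-(r-1)|<B/4
\]
has probability at least $1-7T/(B/4)^2>0.89$. It involves only the gaps after the first ring, so it is independent of whether $i$ is an expert. It implies that $i$ is punctual unless $\tau(i,1)>B/4$, which has probability $e^{-B/4}=o(1/T)$. So $i$ is punctual with probability at least $0.88$, and is a punctual expert with probability at least $0.88/T$.

Each of the three properties of $i$ being counted depends only on the clocks of $i$ and $\pi(i,1)$. Conditioning on the first partners does not change its probability. Under this conditioning the events for $i$ and $j\ne i$ are independent whenever $i,j,\pi(i,1),\pi(j,1)$ are distinct, and these nodes fail to be distinct with probability at most $3/(n-1)$. Each count therefore has variance at most $4n$. Since $\mu/\sqrt n\to\infty$, Chebyshev's inequality gives the first three claims.

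By time $8T$ a node has had $(N-16T)^+$ pull rings, where $N\sim\operatorname{Pois}(8T)$. The mean of this number is at most $\E[2^{N-16T}]=(e/4)^{8T}=o(1)$. Markov's inequality gives the last claim.
\end{proof}

\emph{From now on we fix the clocks and the first partners $\pi(i,1)$, subject to the conclusions of Lemma~\ref{lem:clocks}.} This fixes the experts, the punctual nodes, and every counter at every time. The other partners remain independent and uniform. All bounds below are uniform in the fixed data.

Let $S_k(b)$ be the set of experts that leave round $k$ with $b$ in their support. Let $\cF_k$ be the $\sigma$-algebra generated by the partners at all rings of rounds $0,\dots,k$. For $k\ge1$, the marks that a node carries in round $k$ come only from round-$k$ writes. So $S_k(b)$ is determined by $S_{k-1}(b)$ and the round-$k$ partners, and by induction it is $\cF_k$-measurable. We reveal the partners round by round, writes before reads, then the push partners, and last the pull partners.

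In round $0$, the answers are independent, and each equals $\fb$ with probability at least $(pn-1)/(n-1)\ge 1/2+\eps/2$. By Hoeffding's inequality, each expert satisfies
\begin{equation}\label{eq:poll}
\P[\text{its support after round $0$ is not }\{\fb\}]\le\delta:=e^{-\eps^2B/2}=o(1),
\end{equation}
and these events are independent for different experts.

\begin{lemma}[The minority bit dies out]\label{lem:minority}
W.h.p.\ $S_M(1-\fb)=\emptyset$.
\end{lemma}
\begin{proof}
Let $W_k=\#S_k(1-\fb)$. For $k\ge1$, condition on $\cF_{k-1}$ and on the write partners of round $k$. The experts in $S_{k-1}(1-\fb)$ write to a set of at most $BW_{k-1}$ nodes. To enter $S_k(1-\fb)$, an expert must hit this set at two of its $B$ read rings. A union bound gives
\[
\E[W_k\mid\cF_{k-1}]\le 2\mu\binom B2\Big(\frac{BW_{k-1}}{n-1}\Big)^2\le\gamma W_{k-1}^2,
\qquad\text{where }\gamma:=\frac{2\mu B^4}{n^2}=\frac{2^{21}}{\mu}.
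\]
Put $Z_k=(\gamma W_k)^{2^{-k}}$. By Jensen's inequality,
\[
\E[Z_k\mid\cF_{k-1}]\le(\gamma^2W_{k-1}^2)^{2^{-k}}=Z_{k-1}.
\]
If $W_M\ge1$, then $Z_M\ge n^{-2^{-M}}\ge1/2$, because $\gamma\ge1/n$ and $2^M\ge\log n$. Hence, by Markov's inequality and \eqref{eq:poll},
\[
\P[W_M\ge1]\le2\E[Z_M]\le2\E[Z_0]\le 2\gamma\cdot2\mu\delta=2^{23}\delta=o(1).\qedhere
\]
\end{proof}

\begin{lemma}[Sampling]\label{lem:sampling}
Each of the following holds except with probability at most $25/h$.
\begin{enumerate}
\item[(a)] If each of $h$ trials succeeds with conditional probability at least $q$ given the earlier ones, then at least $(q-0.1)h$ of them succeed.
\item[(b)] Any $h\le n/10$ specified partners that have not yet been revealed include at least $0.6h$ distinct punctual nodes.
\end{enumerate}
\end{lemma}
\begin{proof}
In (a), the number of successes stochastically dominates $\operatorname{Bin}(h,q)$, which has variance at most $h/4$. Apply Chebyshev's inequality. In (b), reveal the partners one at a time. Each is a new punctual node with conditional probability at least $(0.8n-h)/(n-1)\ge0.7$, so (a) applies.
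\end{proof}

\begin{lemma}[The majority bit survives]\label{lem:majority}
W.h.p.\ $S_M(\fb)$ contains at least $\mu/2$ punctual experts.
\end{lemma}
\begin{proof}
Let $G_k$ be the event that $S_k(\fb)$ contains at least $\mu/2$ punctual experts. There are at least $0.8\mu$ punctual experts, and $0.8\cdot0.8>1/2$. So \eqref{eq:poll} and Lemma~\ref{lem:sampling}(a) with $q=0.9$ give $\P[G_0^c]=O(1/\mu)$.

Let $k\ge1$. Every punctual node is in round $k$ throughout the time interval
\[
[\,5Bk+B/2,\ 5Bk+9B/2\,].
\]
Its write rings of round $k$ fall in the first half of this interval, and its read rings fall in the second half. So if a punctual expert writes on a punctual node in round $k$, then every punctual expert that reads this node in round $k$ sees the mark.

Condition on $\cF_{k-1}$ and suppose that $G_{k-1}$ holds. The punctual experts in $S_{k-1}(\fb)$ have at least $B\mu/2=n/(2M)$ write rings in round $k$. Apply Lemma~\ref{lem:sampling}(b) to $\lceil n/(2M)\rceil$ of them. Except with probability $O(M/n)$, they put the mark $\fb$ on a set of at least $0.3n/M$ punctual nodes.

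Given such a set, each read hits it independently with probability at least $1/(4M)$. A punctual expert enters $S_k(\fb)$ if it has a hit among its first $B/2$ reads and another among its last $B/2$ reads. This has probability at least $1-2e^{-B/(8M)}>0.9$, independently for different experts. By Lemma~\ref{lem:sampling}(a), $G_k$ then fails with probability $O(1/\mu)$. Summing over the rounds,
\[
\P[G_M^c]=O\big(M(M/n+1/\mu)\big)=o(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:memory} bounds the memory. Condition on $\cF_M$ and assume the conclusions of Lemmas~\ref{lem:minority} and~\ref{lem:majority}. No expert ever pushes $1-\fb$, so every decision that is ever made equals $\fb$.

At least $\mu/2$ punctual experts leave round $M$ with support $\{\fb\}$. They make at least $T\mu/2=n/2$ pushes, all before time $8T$. Apply Lemma~\ref{lem:sampling}(b) to $\lfloor n/10\rfloor$ of these pushes. W.h.p.\ they reach a set $D$ of at least $n/20+1$ nodes, all of which are then decided at time $8T$. Condition on the push partners and assume that this happens.

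Let $Y_i$ be the number of pull rings of node $i$ after time $8T$, up to and including the first one whose partner lies in $D$. After that ring, $i$ is decided and has counter $16T$, so it is in a terminal state. The $Y_i$ are independent geometric variables with success probability at least $1/20$. They are almost surely finite, so terminal consensus is reached. By Chebyshev's inequality, $\sum_iY_i\le21n$ w.h.p.

It remains to add up the cost. Expert selection costs $n$. Each expert spends at most $B+2BM+T\le4T$ on estimation and pushing, which gives at most $2\mu\cdot4T=8n$ in all. Pulling costs at most $n$ up to time $8T$, by Lemma~\ref{lem:clocks}, and at most $\sum_iY_i\le21n$ afterwards. The total is at most $31n$.
\end{proof}

\end{document}
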